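# Asymptotic Delay of Stable Half-Duplex Slotted ALOHA Relay Chains With Ergodic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay of two half-duplex slotted ALOHA nodes is known exactly when their arrivals are memoryless and mutually exclusive. We study a chain of such pairs, with random relay selection and no interference between hops, fed by any stationary ergodic stream of at most one packet per slot. The hops may differ, provided that their access and selection probabilities stay away from 0 and 1 and their loads stay away from 1. We prove that, whenever the chain has a steady state, the traffic far downstream becomes Bernoulli and the queues become independent and geometric. The end-to-end virtual delay over $m$ hops equals the sum of the two-node delay formulas, up to an error that is $o(m)$ in probability. We also give an explicit sufficient condition for a steady state. The queues are not monotone, and the proof uses entropy in place of coupling.

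## I. Introduction

Exact delay formulas for slotted ALOHA are rare, because collisions make the service of each queue depend on the others. The available formulas concern very small networks with memoryless arrivals. A relay network has many nodes, and the traffic offered to it may be periodic, bursty or long-range dependent. It is therefore natural to ask whether the two-node formulas say anything about such a network.

Rao and Ephremides [1] obtained the two-node stability region by stochastic dominance. Dimitriou and Pappas [2] expressed the two-node delay through boundary value problems. Hashemian and Ashtiani [3], motivated by opportunistic relay selection, considered two half-duplex nodes with memoryless asynchronous arrivals. They found that the stationary queue lengths are independent and geometric, and we start from their result. For relay chains, the authors in [4] computed the travel time of a packet under external interference. The authors in [5] approximated the relays by M/M/1 queues with Poisson input.

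For conventional queues, long tandems are known to forget their input. Mountford and Prabhakar [6] showed that exponential servers in series turn ergodic traffic into Poisson traffic. General service times are treated in [7], and the growth of the total sojourn time in [8]. These proofs rely on the monotonicity of a single-server queue, which a half-duplex ALOHA pair lacks. For instance, if both nodes are backlogged and transmit with probability $P<1/2$, an arrival lowers the departure probability from $2P(1-P)$ to $P$. Prabhakar and Gallager [9] showed that certain discrete-time queues increase the entropy of their traffic. That fact alone does not show that the entropy reaches its maximum, since bursts could persist on longer and longer time scales.

We exclude this possibility by weighting the entropy balance with a function of the backlog. Under the assumptions of Section II, we obtain:

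- convergence of the downstream traffic and queues to the product form of [3], for every ergodic input that admits a steady state;
- the exact leading term of the end-to-end backlog and virtual delay, for hops that need not be identical.

Several ideas come from the theory of hydrodynamic limits. Lemmas 2 and 3 adapt the one-block and superexponential estimates of [10], [11]. Pairing an entropy balance with a conservation law is Tartar's compensated compactness [12], used with a single entropy in [13] and for lattice gases with added viscosity in [14]. The proofs below do not invoke these results.

Section II describes the network, and Section III states the results. Section IV develops the entropy estimates, from which Section V derives the main theorem. Section VI gives examples, and Section VII concludes.

## II. System Model

Slots are indexed by $t\in\mathbb Z$ and stages by $k\ge1$. The source emits $x_0(t)\in\{0,1\}$ packets in slot $t$, where $x_0$ is stationary and ergodic with mean $\lambda\in(0,1)$.

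Stage $k$ consists of two first-come first-served relays $i=1,2$ with infinite buffers, and $i'$ denotes the relay other than $i$. A packet reaching the stage goes to relay $i$ with probability $\alpha_{k,i}$, where $\alpha_{k,1}+\alpha_{k,2}=1$. As in [3], reception has priority, so the selected relay is silent in that slot. Every other nonempty relay $i$ transmits with probability $P_{k,i}$.

If exactly one relay of the stage transmits, its packet reaches stage $k+1$ in that slot and we set $x_k(t)=1$. Otherwise no packet leaves and $x_k(t)=0$. Different stages do not interfere. All selections and transmission coins are independent of each other and of $x_0$.

We assume that for some $\epsilon_0>0$ and all $k,i$,
$$
P_{k,i},\ \alpha_{k,i}\in[\epsilon_0,1-\epsilon_0],\qquad
\rho_{k,i}:=\frac{\alpha_{k,i}\lambda}{P_{k,i}(1-\lambda)}\le1-\epsilon_0. \tag{1}
$$
With Bernoulli input, the mean delay of stage $k$ is, by [3],
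$$
D_k=\sum_{i=1}^2\frac{\alpha_{k,i}}{P_{k,i}(1-\lambda)-\alpha_{k,i}\lambda}. \tag{2}
$$

Let $Q_k(t)\in\mathbb Z_{\ge0}^2$ be the queue lengths at the end of slot $t$. A *steady state* is a solution of the dynamics in which each $Q_k(t)$ is a finite, time-invariant function of the input and the random choices of stage $k$ up to slot $t$. In a steady state, every $x_k$ is stationary and ergodic with mean $\lambda$.

Write $|\cdot|$ for the sum of the entries of a vector. The backlog and the *virtual delay* of the first $m$ stages are
$$
W_m(t)=\sum_{k\le m}|Q_k(t)|,\qquad
T_m=\min\Big\{s\ge0:\sum_{t=1}^s x_m(t)\ge W_m(0)\Big\}.
$$
Thus $T_m$ is the time that cumulative deliveries need to reach the cumulative arrivals at time 0.

## III. Queueing Theoretic Analysis

### A. Reversibility of a Stage

Fix a stage and omit its index. One slot maps the pair (queues, input bit) to the pair (queues, output bit) by a kernel $\mathsf P$. With $u_i=1-P_{i'}\mathbf 1\{z_{i'}>0\}$, its transitions are
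$$
\begin{aligned}
(z,1)&\to(z+\mathbf e_i,0) &&\text{with probability }\alpha_iu_i,\\
(z+\mathbf e_i,0)&\to(z,1) &&\text{with probability }P_iu_i,\\
(z+\mathbf e_{i'},1)&\to(z+\mathbf e_i,1) &&\text{with probability }\alpha_iP_{i'},
\end{aligned}
$$
and $(z,0)\to(z,0)$ with the remaining probability. Put $\theta_i=\alpha_i/P_i$. We use two properties.

**(R)** $\mathsf P$ conserves packets and is reversible for the weight $\theta_1^{z_1}\theta_2^{z_2}$.

**(E)** The first two kinds of transition, and $(z,0)\to(z,0)$, have probability at least $\epsilon_0^2$.

Let $\pi_r$ be the product law under which bits are Bernoulli$(r)$ and each queue is geometric with ratio $\theta r/(1-r)$. By (R), $\mathsf P$ preserves $\pi_r$ whenever these ratios are below 1. Hence, with Bernoulli input, $\pi_\lambda$ is stationary for any number of stages. This is the product form of [3] together with a Burke property.

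### B. Main Results

**Theorem 1.** *Assume (1), and suppose that*
$$
1-\rho_{k,i}>P_{k,i'}(1-\rho_{k,i'})\qquad\text{for all }k,i. \tag{3}
$$
*Then a steady state exists for every stationary ergodic input of rate $\lambda$.*

Condition (3) follows from (1) when $\alpha_{k,i}=P_{k,i}/(P_{k,1}+P_{k,2})$. In particular, it holds for symmetric stages.

*Proof.* We use induction on $k$. As in [1], let the empty relays of stage $k$ send dummy packets. Each queue then follows a Lindley recursion with ergodic increments. Its arrival rate is $P_i(1-\lambda)\rho_i$, and its service rate is $P_i(1-\lambda)[1-P_{i'}(1-\rho_{i'})]$, which is larger by (3). Loynes' construction [15] gives a finite stationary solution $\tilde Q$ that depends only on the past.

While $\tilde Q\ne0$, there is positive probability that a nonempty relay transmits alone and that any arrival goes to the other relay. Such a slot never increases $|\tilde Q|$, and it decreases $|\tilde Q|$ if there is no arrival. Hence $\mathbb P(\tilde Q(0)=0)>0$, and by ergodicity $\tilde Q$ vanishes at arbitrarily early times.

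Start the true stage empty at one of these times. It stays below $\tilde Q$, so it is empty at all the later ones. These solutions are therefore consistent and define $Q_k$. ∎

Let $d_k\ge0$ be the entropy rate of a Bernoulli$(\lambda)$ process minus that of $x_k$.

**Theorem 2.** *Assume (1). Let the input be stationary and ergodic with rate $\lambda$, and let the chain be in a steady state. Then:*

*(a) $d_k$ is nonincreasing and tends to $0$.*

*(b) For each $l$, the total variation distance between the law of $(x_k(1),\dots,x_k(l),Q_{k+1}(0),\dots,Q_{k+l}(0))$ and the corresponding product law $\pi_\lambda$ tends to $0$ as $k\to\infty$.*

*(c) As $m\to\infty$, in probability,*
$$
\frac1m\Big(W_m(0)-\lambda\sum_{k\le m}D_k\Big)\to0,\qquad
\frac1m\Big(T_m-\sum_{k\le m}D_k\Big)\to0 .
$$

By (b), the sojourn time of a packet in a distant stage also approaches, in distribution, its counterpart in the model of [3].

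## IV. Entropy Estimates

From now on the assumptions of Theorem 2 hold. Positive constants $C,c$ depend only on $\lambda$ and $\epsilon_0$, and subscripts show any further dependence. The integer $L$ is large, and $\epsilon=L^{-1/3}$.

We need one elementary fact. If $b,b'$ have the same law and $(b-b')^-$ is integrable, then
$$
b-b'\text{ is integrable with mean }0. \tag{4}
$$
To see this, truncate both variables at $\pm M$ and apply monotone convergence to the positive and negative parts of the difference.

### A. Strips and Local Equilibrium

A *strip* is a set of stages $k+1,\dots,k+L$. *Frame* $n$ consists of slots $(n-1)L+1,\dots,nL$. Let $X_n,Y_n\in\{0,1\}^L$ be the input and output words of the strip in frame $n$, and let $Z_n$ be its queue vector at the end of that frame.

A frame maps $U_n=(X_n,Z_{n-1})$ to $V_n=(Y_n,Z_n)$ by a kernel $\mathsf K$. This kernel is a product of $L^2$ kernels $\mathsf P$, one for each pair of a bit position and a stage. It conserves $N_n=|U_n|=|V_n|$. It also preserves the law $\gamma_N$ obtained by conditioning $\pi_\lambda$ on the total $N$.

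Let $\theta_*$ be the largest $\theta$ in the strip, and put $r_*=1/(1+\theta_*)$. By (1), $\lambda+c\le r_*\le1-c$. For $0\le r<r_*$, let $LB(r)$ be the mean backlog of the strip under $\pi_r$. Then $LB(\lambda)$ is the sum of $\lambda D_k$ over the strip, and
$$
(1-r)^2B'(r)=\frac1L\sum_{\text{queues}}\frac{\theta}{\big(1-\theta r/(1-r)\big)^2} \tag{5}
$$
is increasing. In particular $B''\ge c$, and $B'\le C$ on $[0,\lambda+c]$.

Define the *local rate* $r=r(N)$ by $L(r+B(r))=N$.

**Lemma 1.** *We have $\gamma_N\le3(1+N)\pi_r$. Under $\gamma_N$, the word $X$ satisfies $\mathbb E(|X|-Lr)^2\le CL\log L$.*

*Proof.* Under $\pi_r$, the total has a log-concave distribution $p$ with mean $N$. By Jensen's inequality, $-\log p(N)$ is at most the entropy of $p$, which is at most $1+\log(1+N)$. Since $\gamma_N$ is also $\pi_r$ conditioned on the total $N$, the first claim follows. For $N\le L^2$, the second claim then follows from Hoeffding's inequality.

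Under $\gamma_N$, the value $|X|=y$ has weight $\binom Ly h_{N-y}$, where $\sum_zh_zs^z=\prod(1-\theta s)^{-1}$. The sequence $h_z$ is log-concave, so $h_{z-1}/h_z$ is nondecreasing, and this ratio is at most $1/\theta_*$. For $N>L^2$, the law of $|X|$ therefore lies stochastically between its law at $N=L^2$ and Binomial$(L,r_*)$. Finally, $r(L^2)\ge r_*-C/L$, because $B(r(L^2))\ge L-1$. ∎

**Lemma 2.** *There is $\zeta=\zeta_L\in(0,1/2)$, valid for all strips and all $N$, with the following property. Let $f,g\ge0$ be unit vectors in $L^2(\gamma_N)$ with $\langle f,\mathsf Kg\rangle\ge1-\zeta$, and let $\nu$ be $f^2\gamma_N$ or $g^2\gamma_N$. Then the word marginal of $\nu$ is at most twice that of $\gamma_N$. If $N\le L^2$, then $\nu\le2\gamma_N$.*

*Proof.* Each factor $\mathsf P$ of $\mathsf K$ is self-adjoint. By (E), states with bit 0 have a holding probability bounded below, and states with bit 1 move to them with probability bounded below. Thus, for any function $h$,
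$$
\langle h,(1+\mathsf P)h\rangle=\tfrac12\sum_{u,v}\gamma_N(u)\mathsf P(u,v)\,(h(u)+h(v))^2\ge c\|h\|^2.
$$
The spectral theorem now gives
$$
\tfrac12\|h-\mathsf Ph\|^2\le\langle h,(1-\mathsf P)h\rangle\le C\big(\|h\|^2-\|\mathsf Ph\|^2\big).
$$
Apply the factors of $\mathsf K$ to $g$ one at a time. The total loss of squared norm is at most $2\zeta$. Hence all intermediate vectors, and also $f$, lie within $C_L\sqrt\zeta$ of $g$. It follows that $\langle h,(1-\mathsf P)h\rangle\le C_L\zeta$ for $h\in\{f,g\}$ and every factor.

Let $S$ move a packet from a given bit to a given queue with parameter $\theta$. By (E) and the Cauchy–Schwarz inequality,
$$
\sum_u|\theta\nu(u)-\nu(Su)|\le C_L\sqrt\zeta, \tag{6}
$$
where the sum is over the states in which that bit is 1. These moves and their inverses connect all states with total $N$. For $N$ below any fixed bound, small $\zeta$ therefore gives $\nu\le2\gamma_N$.

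Now let $N\ge L+2LM$, so that some queue holds at least $M$ packets. Let $z_*$ be the length of a queue with parameter $\theta_*$. Two moves transfer a packet to it from another queue $\ell$, without changing the word or decreasing the weight. By (6), for $1\le s\le M$,
$$
\nu(z_*=0,\ z_\ell\ge M)\le\nu(z_*=s)+C_LM\sqrt\zeta .
$$
Averaging over $s$ and summing over $\ell$ gives $\nu(z_*=0)\le2L/M+C_LM\sqrt\zeta$.

If the word $x'$ is obtained from $x$ by turning a 1 into a 0, then (6) also gives
$$
|\theta_*\nu(x)-\nu(x')|\le\nu(z_*=0)+C_L\sqrt\zeta .
$$
Choose $M\ge L$ large and then $\zeta$ small. The word marginal of $\nu$ is then arbitrarily close to Bernoulli$(r_*)$. So is that of $\gamma_N$, by the case $f=g=1$. ∎

### B. Entropy Production

Let $p(\cdot\mid\cdot)$ denote conditional probabilities in the steady state, and define
$$
a^X_n=\log\frac{p(X_n\mid X_{<n})}{\pi_\lambda(X_n)},\quad
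a^Y_n=\log\frac{p(Y_n\mid Y_{<n})}{\pi_\lambda(Y_n)},\quad
b_n=\log\frac{p(Z_n\mid Y_{\le n})}{\pi_\lambda(Z_n)}.
$$
Then $\mathbb Ea^X_n=Ld_k$, $\mathbb Ea^Y_n=Ld_{k+L}$ and $b_n\le C(L+N_n)$. All three variables are log-likelihood ratios, so their negative parts have mean at most 1. Put
$$
\sigma_n=a^X_n+b_{n-1}-a^Y_n-b_n,\qquad \Sigma=\sigma_1+\dots+\sigma_I,
$$
$$
\Delta_n=\frac{\log L}{L}\Big(\big||X_n|-Lr(N_n)\big|+\big||Y_n|-Lr(N_n)\big|\Big).
$$
Let $f^2$ and $g^2$ be the densities of $U_1$ and $V_1$ with respect to $\gamma_{N_1}$, given $(Y_{\le0},N_1)$. Call frame 1 *bad* if $\langle f,\mathsf Kg\rangle<1-\zeta$.

**Lemma 3.** *For every strip and every $I\ge1$:*

*(i) $\mathbb Ee^{-\Sigma}\le1$ and $\bar\sigma:=\mathbb E\sigma_1=L(d_k-d_{k+L})\ge0$.*

*(ii) $\mathbb P(\text{bad})\le C_L\bar\sigma$.*

*(iii) There is $s_L>0$ such that, for every function $\omega$ with values in $[0,1]$,*
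$$
\mathbb E\exp\Big(s_L\sum_{n\le I}\omega(N_n)(\Delta_n-\epsilon)-\tfrac12\Sigma\Big)\le1 .
$$

*(iv) If $(\phi_n,\sigma_n)$ is stationary, $0\le\phi_n\le1$ and $|\phi_{n+1}-\phi_n|\le1/I$, then $\mathbb E[\phi_1\sigma_1]\ge-\bar\sigma-3/I$.*

*Proof.* Let $F$ and $G$ be the densities of $(X_1,\dots,X_I,Z_0)$ and $(Y_1,\dots,Y_I,Z_I)$ with respect to $\pi_\lambda$, given $Y_{\le0}$. Let $F_1$ be the density of $(X_1,\dots,X_I)$ given $X_{\le0}$, and let $F_2$ be that of $Z_0$ given $Y_{\le0}$. Then $e^{-\Sigma}=G/(F_1F_2)$.

In a steady state, the future input is independent of $(Y_{\le0},Z_0)$ given $X_{\le0}$. Hence $F=F_2\,\mathbb E[F_1\mid Y_{\le0},Z_0]$, with the words held fixed. For $\tau\in\{1/2,1\}$ and any nonnegative function $\Psi$ of $(U_n,V_n)_{1\le n\le I}$, Jensen's inequality gives
$$
\mathbb E[e^{-\tau\Sigma}\Psi\mid Y_{\le0}]\le\mathbb E^0[F^{1-\tau}G^\tau\Psi]. \tag{7}
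$$
Here $\mathbb E^0$ refers to the strip run with $(X_1,\dots,X_I,Z_0)$ drawn from $\pi_\lambda$.

(i) Take $\tau=1$ and $\Psi=1$. The right side of (7) is 1 because $\pi_\lambda$ is preserved. Thus $\sigma_1^-$ is integrable, and so is $(b_0-b_1)^-$. Now apply (4) and Jensen's inequality.

(ii) Take $\tau=1/2$, $I=1$ and $\Psi=1$. This gives $1-\bar\sigma/2\le\mathbb E\langle f,\mathsf Kg\rangle$, and Markov's inequality applies.

(iii) We first show that the kernel $\mathsf K(u,v)e^{s(\Delta-\epsilon)}$ is a contraction on every $L^2(\gamma_N)$ for $0\le s\le s_L$. It suffices to test it on nonnegative unit vectors $f,g$.

If $\langle f,\mathsf Kg\rangle<1-\zeta$, the claim follows for small $s_L$ from $\Delta\le2\log L$. Otherwise Lemmas 1 and 2 and the Cauchy–Schwarz inequality give, for $U\sim\gamma_N$ and $V\sim\mathsf K(U,\cdot)$,
$$
\mathbb E[f(U)g(V)\Delta]\le C(\log L)^{3/2}L^{-1/2}\le\epsilon/4 .
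$$
The tested value is then at most $1-s\epsilon/4+C_Ls^2\le1$.

Now use (7) with $\tau=1/2$. Its right side pairs the unit vectors $\sqrt F$ and $\sqrt G$ through a product of $I$ operators. The $n$th operator acts on the $n$th word and the queues, and it is a direct sum over $N$ of these contractions.

(iv) Let $\Sigma_n=\sigma_n+\dots+\sigma_I$. By (i), $\mathbb E\Sigma_n^-\le1$ and $\mathbb E|\Sigma_n|\le I\bar\sigma+2$. Take expectations in
$$
\sum_{n\le I}\phi_n\sigma_n=\phi_1\Sigma_1+\sum_{n=2}^I(\phi_n-\phi_{n-1})\Sigma_n
$$
and divide by $I$. ∎

Part (iii) and Jensen's inequality imply
$$
\mathbb E\Delta_1\le\epsilon+C_L\bar\sigma. \tag{8}
$$
The queues may have infinite mean, so we also need a version of (8) that remains useful on rare, very long queues.

**Lemma 4.** *Fix $L$ and $\beta\ge1$. Let $I=\lfloor m/(\beta L)\rfloor$ and $\omega_n=\min\{1,(L+N_n)/m\}$. As $m\to\infty$, uniformly over strips,*
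$$
\mathbb E\Big(\sum_{n\le I}\omega_n(\Delta_n-2\epsilon)\Big)^+\le C_LI\bar\sigma+o(1).
$$

*Proof.* By Lemma 3(iii), for each function $\omega$,
$$
\sum_{n\le I}\omega(N_n)(\Delta_n-\epsilon)\le C_L\big((\Sigma-1)^++1+\mathcal E\big), \tag{9}
$$
where $\mathcal E\ge0$ and $\mathbb P(\mathcal E>t)\le e^{-t}$. Since $(x-1)^+\le x-1+e^{-x}$, Lemma 3(i) gives $\mathbb E(\Sigma-1)^+\le I\bar\sigma$.

Suppose that $L+N_n\le m^{3/4}$ for all $n\le I$. Apply (9) with $\omega(N)=\min\{1,(L+N)/m^{3/4}\}$ and multiply by $m^{-1/4}$. This bounds the contribution of this event.

Otherwise $\sum_n\omega_n\ge c_L\sqrt m$, because $|N_{n+1}-N_n|\le L$. Applying (9) to $\omega_n$ bounds the sum in the lemma by
$$
C_L(\Sigma-1)^++\big(C_L(1+\mathcal E)-\epsilon c_L\sqrt m\big)^+.
$$
The last term has mean $o(1)$. ∎

### C. The Key Inequality

We now consider frame 1 and omit its index. Let $A$ be the number of packets emitted by the source in this frame. For $\delta\in(0,1)$, put
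$$
\xi=|Z_0|-L(B(\lambda)+\delta),
$$
$$
\Gamma^X=a^X\xi+b\,(A-|X|),\qquad \Gamma^Y=a^Y\xi+b\,(A-|Y|).
$$

**Lemma 5.** *There is $c_\delta\in(0,1)$ such that both $\Gamma^X$ and $\Gamma^Y$ are at most*
$$
-c_\delta L\xi+CL(L+N)\big(\Delta+\epsilon+|A/L-\lambda|+\Lambda\big)+CLR .
$$
*Here $R\ge0$, $\mathbb ER\le C\log L$ and $0\le\Lambda\le C_L$. If $k\ge L$, then $\mathbb E\Lambda\le C_L(d_{k-L}-d_{k+L})$.*

*Proof.* Let $\eta(r)$ be the relative entropy of Bernoulli$(r)$ with respect to Bernoulli$(\lambda)$. Put $q(r)=\int_\lambda^r\eta'(s)B'(s)\,ds$, so that $Lq(r)$ is the relative entropy of $\pi_r$ with respect to $\pi_\lambda$ on the queues. Let $\xi_0=B(r)-B(\lambda)-\delta$.

*Step 1: a convexity inequality.* We claim that
$$
\eta(r)\xi_0-q(r)(r-\lambda)\le-c_\delta\xi_0 . \tag{10}
$$
The left side equals
$$
-\delta\eta(r)+\int_\lambda^rv(s)B'(s)\,ds,\qquad v(s)=\eta(r)-(r-\lambda)\eta'(s).
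$$
We have $\int_\lambda^rv=0$, and both $\eta'$ and $B'$ are increasing. By Chebyshev's integral inequality, the integral of $vB'$ is nonpositive on either side of $\lambda$. This proves (10) when $\xi_0\le0$.

If $\xi_0>0$, then $r$ lies in a compact subset of $(\lambda,1)$ that depends only on $\delta,\lambda,\epsilon_0$. The function $v$ is now strictly decreasing. By (5), its average on $[\lambda,r]$ with weight $B'$ is at most its average with weight $(1-s)^{-2}$. The latter average is negative, continuous in $r$ and independent of the strip. It is thus at most $-c_\delta$, and (10) follows.

*Step 2: lower bounds.* Take $r=r(N)$. The modulus of continuity of $\eta$ shows that $\eta(|X|/L)$ and $\eta(|Y|/L)$ are within $C(\Delta+\epsilon)$ of $\eta(r)$. Also,
$$
\ell:=\log\frac{\pi_r(Z_1)}{\pi_\lambda(Z_1)}=Lq(r)-\eta'(r)(|Y|-Lr)=Lq(r)+O(L\Delta).
$$
Here we used $|\eta'(r)|\le C\log L$ for $N\ge1$. For $N=0$, the term containing $\eta'$ is absent.

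Summing over the possible values of $|Y|$ and of $N$, respectively, gives
$$
\mathbb Ee^{L\eta(|Y|/L)-a^Y}\le L+1,\qquad \mathbb E\big[e^{\ell-b}(1+N)^{-2}\big]\le2 .
$$
The first bound also holds for $X$. Hence there is $R\ge b^-$ with $\mathbb ER\le C\log L$ such that
$$
a^X,\,a^Y\ge L\eta(r)-CL(\Delta+\epsilon)-R,\qquad b\ge Lq(r)-CL\Delta-\epsilon(L+N)-R. \tag{11}
$$

*Step 3: upper bounds.* The word is exchangeable under every $\gamma_N$, so Lemma 2 gives
$$
p(Y\mid Y_{\le0})\le2\binom L{|Y|}^{-1}+\mathbb P(\text{bad}\mid Y_{\le0}).
$$
Therefore
$$
a^Y\le L\eta(|Y|/L)+C\log L+2^L\,\mathbb P(\text{bad}\mid Y_{\le0}).
$$
If $k\ge L$, the same argument in the preceding strip bounds $a^X$. If $k<L$, we use $a^X\le CL$.

If the frame is not bad and $N\le L^2$, then $p(V\mid Y_{\le0})\le6(1+N)\pi_r(V)$ by Lemmas 1 and 2. Moreover, $\log[\pi_r(V)/\pi_\lambda(V)]=L\eta(r)+Lq(r)$. By Lemma 3(ii), there is thus a variable $\Lambda$ as in the statement such that
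$$
\begin{aligned}
a^X,\,a^Y&\le L\eta(r)+CL(\Delta+\epsilon+\Lambda),\\
a^Y+b&\le L\eta(r)+Lq(r)+CL(\epsilon+\Lambda)\qquad\text{if }N\le L^2.
\end{aligned}\tag{12}
$$

*Step 4: substitution.* We have $-CL\le\xi\le N$ and $|\xi-L\xi_0|\le L\Delta$. Use (12) when $\xi\ge0$ and (11) when $\xi<0$. This bounds $a^X\xi$ and $a^Y\xi$ by $L^2\eta(r)\xi_0$ plus errors of the stated form.

Since $|b|\le C(L+N)+R$, we may likewise replace $A-|X|$ and $A-|Y|$ by $L(\lambda-r)$. If $r\ge\lambda$, use the lower bound on $b$ in (11). If $r<\lambda$, then $N\le CL\le L^2$, and (11) and (12) together bound $b$ from above. In both cases $bL(\lambda-r)$ is at most $-L^2q(r)(r-\lambda)$ plus errors of the stated form. Now apply (10). ∎

## V. Backlog and End-to-End Delay

We now prove Theorem 2.

### A. Upper Bound on the Backlog

We first show that, for every $\delta\in(0,1)$,
$$
\mathbb P\Big(W_m(0)\ge\lambda\sum_{k\le m}D_k+2\delta m\Big)\to0. \tag{13}
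$$
Fix $\beta\ge1$ and $L$. Since $W_m$ increases with $m$ and $\delta$ is arbitrary, we may take $m=JL$. Divide the first $m$ stages into strips $j=1,\dots,J$. From here on, subscripts refer to strips and the frame is shown in parentheses when needed. By Lemma 3(i), $\sum_{j\ge1}\bar\sigma_j\le Ld_0<\infty$.

Let $g(u)=1/(1+e^{-u})$, so that $0<g'\le1$ and $|g''|\le g'$. For frame $n$, define
$$
\psi_j(n)=\frac\beta m\Big[W_{jL}((n-1)L)-\sum_{k\le jL}(\lambda D_k+\delta)-\delta m\Big].
$$
Thus $\psi_0=-\beta\delta$. With $I$ as in Lemma 4, each $\psi_j$ changes by at most $\beta L/m\le1/I$ per frame. Writing $\psi^u=(1-u)\psi_{j-1}+u\psi_j$, set
$$
\phi_j=\int_0^1g(\psi^u)\,du,\qquad
\kappa_j^X=\frac\beta m\int_0^1(1-u)g'(\psi^u)\,du,\qquad
\kappa_j^Y=\frac\beta m\int_0^1u\,g'(\psi^u)\,du .
$$
Put $\kappa_j=\kappa_j^X+\kappa_j^Y\le\beta/m$ and $\chi_j=\kappa_j(L+N_j)$. In frame 1,
$$
\phi_j-g(\psi_{j-1})=\kappa_j^X\xi_j,\qquad g(\psi_j)-\phi_j=\kappa_j^Y\xi_j,
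$$
$$
\phi_j(2)-\phi_j(1)=\kappa_j^X(A-|X_j|)+\kappa_j^Y(A-|Y_j|)+O(\kappa_j\beta L^2/m).
$$
Since $L+N_j\le\xi_j+CL$, it follows that
$$
\sum_j\kappa_j\xi_j=g(\psi_J)-g(-\beta\delta),\qquad \sum_j\chi_j\le C\beta. \tag{14}
$$

The variables $\phi_j(1)b_j(0)$ and $\phi_j(2)b_j(1)$ have the same law. Their difference is integrable by (14) and the integrability of $b_j(0)-b_j(1)$, so (4) applies. Summing by parts in $j$, with $a^X_{j+1}=a^Y_j$, we obtain the weighted entropy balance
$$
\sum_j\mathbb E[\phi_j\sigma_j]=g(-\beta\delta)Ld_0-\mathbb E[g(\psi_J)a_J^Y]+\sum_j\mathbb E\big[\kappa_j^X\Gamma_j^X+\kappa_j^Y\Gamma_j^Y\big]+o(1) \tag{15}
$$
as $m\to\infty$. We estimate its two sides.

*The left side.* Fix $j_0$. For $j\le j_0$ we have $\phi_j\to g(-\beta\delta)$ almost surely, so these terms have nonnegative limits. Apply Lemma 3(iv) to the other terms, and then let $j_0\to\infty$. The lower limit of the left side of (15) is at least $-3\beta$.

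*The weighted errors.* Let $\omega_j(n)$ be as in Lemma 4. The ratio
$$
\chi_j(n)/\omega_j(n)=\kappa_j(n)\max\{m,L+N_j(n)\}
$$
is at most $C\beta$. Over $I$ frames it varies by at most a constant factor, because $\psi^u$ changes by at most 1 and $N_j$ by at most $m$. Therefore
$$
\sum_{n\le I}\chi_j(n)\Delta_j(n)\le C\epsilon\sum_{n\le I}\chi_j(n)+C\beta\Big(\sum_{n\le I}\omega_j(n)(\Delta_j(n)-2\epsilon)\Big)^+ .
$$
Stationarity and Lemma 4 give
$$
\mathbb E[\chi_j\Delta_j]\le C\epsilon\,\mathbb E\chi_j+C_L\beta\bar\sigma_j+o(1/m).
$$
Also, $\mathbb E[\chi_j\Lambda_j]\le C_L\beta(\bar\sigma_{j-1}+\bar\sigma_j)$ for $j\ge2$. Use these two bounds for $j>j_0$. For $j\le j_0$, bounded convergence gives $\mathbb E\chi_j\to0$. Letting $j_0\to\infty$, we conclude that
$$
\limsup_{m\to\infty}\sum_j\mathbb E[\chi_j(\Delta_j+\Lambda_j)]\le C\beta\epsilon. \tag{16}
$$

*Conclusion.* Insert Lemma 5 in (15). Use (14), (16) and $\mathbb E(a_J^Y)^-\le1$, and divide by $L$:
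$$
c_\delta\limsup_{m\to\infty}\mathbb Eg(\psi_J)\le(d_0+c_\delta)\,g(-\beta\delta)+C\beta\Big(\epsilon+\mathbb E|A/L-\lambda|+\frac{\log L}L\Big).
$$
On the event in (13) we have $g(\psi_J)\ge1/2$. Let $L\to\infty$, so that $\mathbb E|A/L-\lambda|\to0$ by the ergodic theorem. Then let $\beta\to\infty$. This proves (13).

### B. Convergence of the Traffic

The proof of Lemma 3(i) is valid for $L=1$ as well, so $d_k$ is nonincreasing. Let $r_j=r(N_j)$. Since $B_j''\ge c$ and $B_j(r_j)\le|Z_j(0)|/L+\Delta_j$,
$$
\frac1J\sum_j\Big[B_j'(\lambda)(r_j-\lambda)+c(r_j-\lambda)^2-\Delta_j\Big]\le\frac1m\Big(W_m(0)-\lambda\sum_{k\le m}D_k\Big).
$$
The left side is bounded above by a constant. By (13), its mean therefore has a nonpositive upper limit. Moreover, $|\mathbb Er_j-\lambda|\le\mathbb E\Delta_j$. With (8), this gives
$$
\limsup_{J\to\infty}\frac1J\sum_j\mathbb E(r_j-\lambda)^2\le C\epsilon .
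$$
Take expectations in the first line of (12) and use $\eta(r)\le C(r-\lambda)^2$. Averaging over $j$ gives $\lim_kd_k\le C\epsilon$. Since $L$ can be arbitrarily large, (a) follows.

### C. Convergence of the Queues

Given its past, a word of $T$ bits of $x_k$ has mean relative entropy $Td_k$ with respect to $\pi_\lambda$. Given the same past, it is independent of the current downstream queues. By (a) and Pinsker's inequality, as $k\to\infty$ the word becomes Bernoulli and independent of those queues, in total variation.

For the strip that starts at stage $k+1$, (8) now gives $\limsup_k\mathbb P(r(N)>\lambda+c)\le C\epsilon$. On the complementary event, $N\le CL$. Since $L$ can be arbitrarily large, the vectors $(Q_{k+1},\dots,Q_{k+l})$ are tight.

From any subsequence, extract a further one along which their laws and the parameters of these $l$ stages converge. With the limiting parameters and Bernoulli input, the queues form a Markov chain with stationary law $\pi_\lambda$. Every state leads to the empty state, which has a positive holding probability. The chain therefore converges to $\pi_\lambda$ from any initial law. Run the $l$ stages for $T$ slots, use stationarity, and let first $k\to\infty$ and then $T\to\infty$. This proves (b).

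### D. Delay

Split the stages into groups of $l$. Under $\pi_\lambda$, the backlog of a group has variance at most $Cl$. By (b), the backlog of a distant group therefore falls short of its value $\lambda\sum D_k$ by at most $C\sqrt l$ in expectation. Since $l$ is arbitrary,
$$
\mathbb E\Big(\lambda\sum_{k\le m}D_k-W_m(0)\Big)^+=o(m).
$$
Together with (13), this proves the first limit in (c).

Finally, conservation of packets gives
$$
\{T_m\le s\}=\Big\{W_m(s)\le\sum_{t=1}^sx_0(t)\Big\}.
$$
Take $s=\lfloor\sum_{k\le m}D_k\pm\delta m\rfloor$. Since $W_m(s)$ has the law of $W_m(0)$, the first limit and the ergodic theorem give the second. ∎

## VI. Examples and Limitations

Let all $P_{k,i}=\alpha_{k,i}=1/2$ and $\lambda=0.4$. Then (3) holds and $D_k=10$. The virtual delay is $10m+o(m)$ slots in probability for every ergodic source of this rate.

Convergence in probability cannot in general be replaced by convergence of means. In the same example, let the source emit bursts of consecutive packets whose lengths have finite mean and infinite variance. During a burst, the first stage forwards a packet with probability at most $1/2$ per slot. Its mean backlog is thus at least half the mean age of the current burst, which is infinite.

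The access probabilities cannot be allowed to equal 1. Let $P_{k,i}=1$ and $\alpha_{k,i}=1/2$, and let the source use every second slot, with a uniform phase. There is then a steady state in which each stage delays each packet by exactly one slot, whereas (2) gives four.

The proof of Theorem 2 uses a stage only through (R), (E) and uniform bounds on its weights and loads. The chain may therefore also contain single half-duplex relays, for which $\theta=1/P$, and ordinary Bernoulli servers, for which $\theta=(1-P)/P$. In each case, $\lambda D_k$ is the mean backlog of the stage under $\pi_\lambda$.

## VII. Conclusion

The two-node formula of [3] was derived for memoryless traffic. We showed that, under (1), it determines the leading term of the backlog and virtual delay of a long relay chain in steady state for every ergodic input. The chain itself creates the Bernoulli traffic that the formula assumes. The argument gives no rate of convergence. It does not cover interference between hops or three or more contending relays per hop, where (R) is not available.
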